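\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\BM}{\mathrm{BM}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Noise Reduction by Symmetry:\\
A Short Privacy Proof for the Brownian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

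\begin{abstract}
The Brownian mechanism lets an analyst view increasingly accurate Gaussian estimates of a private vector, choosing the noise levels and the moment to stop in light of the estimates already seen. The main theorem of \citet{whitehouse2022} shows that the privacy loss of the whole interaction is the Gaussian log-likelihood ratio of the last estimate. Their proof develops a strong Markov property for Brownian bridges and then computes the joint density of all the estimates. We give a proof of under a page. Once denominators are cleared, the theorem says that a certain expectation is symmetric in the two candidate values of the private vector. At a fixed noise level, the symmetry can be read off a single integral. It passes to an adaptively chosen level by bounded convergence, because the integrand lies between zero and one. The argument needs no bridges, conditional laws of the estimates, or martingales, and it allows an unbounded number of rounds.
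\end{abstract}

\section{Introduction}
\label{sec:int}

Differential privacy \citep{dwork2006} asks that a privacy level be fixed before any output is seen. An analyst with an accuracy target may prefer to begin with a very noisy answer and refine it until it is good enough. \emph{Noise reduction} \citep{koufogiannis2016, ligett2017} makes this affordable by correlating the answers so that only the last one is paid for. The \emph{Brownian mechanism} of \citet{whitehouse2022} does this with Gaussian noise: it reveals the path $f(x) + B_t$ at adaptively chosen, decreasing times. Their main result, Theorem~3.4, is an exact formula for the resulting privacy loss, and their privacy guarantees for the mechanism all rest on it.

When the times are fixed in advance, the formula is easy, since the earlier answers equal the last one plus independent noise. The difficulty is that adaptive times depend on that very noise. \citet{whitehouse2022} resolve this by reversing the path into a Brownian bridge, proving a strong Markov property for bridges, computing the joint density of the answers by induction, and padding the interaction to a fixed length. This covers a bounded number of rounds, and they indicate a further limiting argument for the general case.

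Later work offers other views of the mechanism. \citet{rogers2023} use a backward martingale to study its composition, taking the privacy loss formula as an input. \citet{andersson2025} give an elementary analysis of Gaussian releases at a finite set of noise levels, processed in any order. The most elementary treatment of output-dependent levels that we know is by \citet{raisa2026}. They represent the answers as precision-weighted averages of fresh Gaussian releases and obtain a R\'enyi guarantee, for boundedly many rounds, from a composition theorem. Multiplying conditional densities in their representation would also give the privacy loss formula. However, identifying that representation with an adaptively sampled Brownian path amounts to finding the conditional law of each answer given the earlier ones. This is the step for which the original proof needs its strong Markov property.

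There is also a classical route. The inverted process $u \mapsto u(f(x) + B_{1/u})$ is a Brownian motion with drift $f(x)$, so the formula is a form of Wald's likelihood ratio identity in continuous time \citep[see][]{siegmund1985}. Quoting that identity leaves the difficulty inside the citation. Written out in the usual way, this route needs time inversion, the Cameron--Martin density, a check that the reciprocal of the last time is a stopping time, continuous-time optional stopping, and a truncation for unbounded times.

\textbf{Contributions and paper outline.}
We prove the privacy loss formula directly from the definition of Brownian motion, using Fubini's theorem and one application of bounded convergence. In contrast to the round-by-round arguments, we look only at the last time queried and never determine the distribution of any answer. In contrast to the classical route, we need no martingale to justify the limit. Section~\ref{sec:bm} states the symmetry behind the proof, followed by the formula and the privacy boundaries of \citet{whitehouse2022} with their original constants. Section~\ref{sec:ext} shows that the same proof handles noise levels requested in any order, and that it yields the guarantee of \citet{raisa2026} in a few lines. The proof of the main theorem consists of the first three proofs in Appendix~\ref{app:bm}.

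Two of our ingredients are borrowed. The fixed-time step is the post-processing observation behind all noise reduction \citep{koufogiannis2016, ligett2017}. Rounding a random time to a grid and summing over its values is the standard device for proving the strong Markov property \citep[Theorem~2.20]{legall2016}, and \citet{whitehouse2022} use it for bridges. Our contribution is to apply this device to the privacy statement itself, written in a cross-multiplied form in which everything is bounded.

\section{Preliminaries}
\label{sec:back}

\textbf{Privacy loss and ex-post privacy.}
Let $\calX$ be a set of datasets with a neighboring relation $\sim$. We write $\|\cdot\|$ for the Euclidean norm. A function $f : \calX \to \R^d$ has $\ell_2$-sensitivity at most $\Delta_2$ if $\|f(x) - f(x')\| \leq \Delta_2$ whenever $x \sim x'$.

\begin{definition}[\textbf{Privacy Loss}]
\label{def:ploss}
Suppose the outputs $A(x)$ and $A(x')$ of a randomized algorithm have densities $p^x$ and $p^{x'}$ with respect to a common $\sigma$-finite measure. Their privacy loss is
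\[
\calL(x, x') := \log \frac{p^x(A(x))}{p^{x'}(A(x))}.
\]
\end{definition}

Up to a null event, this random variable does not depend on the common measure, and all statements about it are meant almost surely. Given a function $\mathcal{E}$ of the output, $A$ is \emph{$(\mathcal{E}, \delta)$-ex-post private} if $\P(\calL(x, x') > \mathcal{E}(A(x))) \leq \delta$ for all $x \sim x'$ \citep{ligett2017, whitehouse2022}.

\textbf{Background on noise reduction.}
The analyst's strategy has two parts, neither of which depends on the dataset. \emph{Time functions} are Borel maps $T_n : (\R^d)^{n-1} \to (0, \infty)$, $n \geq 1$, with $T_1$ constant and
\begin{equation}
\label{eq:mono}
T_{n+1}(y_{1:n}) \leq T_n(y_{1:n-1}) \qquad \text{for all } y_{1:n} \in (\R^d)^n.
\end{equation}
A \emph{stopping function} is a map $N : (\R^d)^\infty \to \N = \{1, 2, \dots\}$ for which each set $\{N = n\}$ is given by a Borel condition on the first $n$ coordinates.\footnote{\citet{whitehouse2022} phrase this with filtrations, and use it in the present form in their Appendix~B.} We do not assume that $N$ is bounded, that the $T_n$ are continuous or bounded away from zero, or that \eqref{eq:mono} is strict.

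\textbf{Background on Brownian motion.}
Throughout, $B = (B_t)_{t \geq 0}$ is a standard Brownian motion in $\R^d$. We rely on its defining properties: the paths are continuous, $B_s \sim \calN(0, sI_d)$, and for each \emph{fixed} $s$ the increments $(B_t - B_s)_{t \geq s}$ are independent of $B_s$. For $t > 0$ and $y \in \R^d$, put
\[
k_t(y) := \exp\left(-\frac{\|y\|^2}{2t}\right) \in (0, 1],
\]
so that $\calN(\mu, tI_d)$ has density $p_t^\mu(y) = (2\pi t)^{-d/2} k_t(y - \mu)$.

\section{The Brownian Mechanism: Privacy Loss from a Symmetry}
\label{sec:bm}

It is convenient to let the analyst interact with an arbitrary continuous path $w : [0, \infty) \to \R^d$. In round $n$, the analyst queries time $T_n(y_{1:n-1})$ and receives $y_n := w(T_n(y_{1:n-1}))$. The resulting \emph{transcript} is
\[
\Gamma(w) := y_{1:N(y_1, y_2, \dots)} \in \calY := \bigsqcup_{n \geq 1} (\R^d)^n.
\]
Under locally uniform convergence of paths, $(t, w) \mapsto w(t)$ is continuous. Hence each $y_n$ is a Borel function of $w$, and so is $\Gamma$.

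\begin{definition}[\citet{whitehouse2022}]
\label{def:bm}
Given $f : \calX \to \R^d$, the Brownian mechanism runs this interaction on the path $f(x) + B$. We write $T_n(x)$ for its $n$th query, $\BM_n(x) = f(x) + B_{T_n(x)}$ for its $n$th answer, and $N(x)$ for its last round. The privacy loss of the algorithm $x \mapsto \BM_{1:N(x)}(x) = \Gamma(f(x) + B)$ is denoted $\calL^{\BM}_{1:N(x)}(x, x')$, or $\calL^{\BM}_{1:n}(x, x')$ when $N \equiv n$.
\end{definition}

A transcript determines its last query and its last answer, which we regard as functions on $\calY$:
\[
\tau(y_{1:n}) := T_n(y_{1:n-1}), \qquad z(y_{1:n}) := y_n.
\]
For $\mu \in \R^d$, let $P_\mu$ be the law of $\Gamma(\mu + B)$. We want to show that $dP_\mu / dP_\nu = k_\tau(z - \mu) / k_\tau(z - \nu)$. This ratio is unbounded, which makes it awkward to approximate under an expectation. We therefore clear denominators first.

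\begin{lemma}[\textbf{Symmetry}]
\label{lem:sym}
For all $\mu, \nu \in \R^d$ and every Borel set $S \subset \calY$,
\[
\int_S k_\tau(z - \nu) \, dP_\mu = \int_S k_\tau(z - \mu) \, dP_\nu.
\]
\end{lemma}

We prove Lemma~\ref{lem:sym}, and the other results of this section, in Appendix~\ref{app:bm}. The idea is that from a fixed time $s$ onward, the path $\mu + B$ depends on $\mu$ only through its position $y$ at time $s$, whose density is proportional to $k_s(y - \mu)$. Weighting by $k_s(y - \nu)$ puts $\mu$ and $\nu$ on an equal footing. The weight is at most one, so we may round $\tau$ down to a grid and then refine the grid.

The two sides of Lemma~\ref{lem:sym} define one measure on $\calY$. Taking it as the common measure in Definition~\ref{def:ploss} gives the noise reduction property.

\begin{lemma}[\citealp{whitehouse2022}, Lemma~3.3]
\label{lem:nr}
For any time functions, any stopping function, and any $\mu, \nu \in \R^d$, the laws $P_\mu$ and $P_\nu$ are equivalent, and
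\[
\frac{dP_\mu}{dP_\nu} = \frac{k_\tau(z - \mu)}{k_\tau(z - \nu)} = \frac{p^\mu_\tau(z)}{p^\nu_\tau(z)}.
\]
\end{lemma}

The original lemma assumes that the stopping function is almost surely bounded; that assumption is not needed here. Taking logarithms gives the main theorem.

\begin{theorem}[\citealp{whitehouse2022}, Theorem~3.4]
\label{thm:ploss}
Fix $f : \calX \to \R^d$ and neighbors $x \sim x'$. There is a standard one-dimensional Brownian motion $W$, namely a coordinate of $B$ in the direction of $f(x) - f(x')$, such that for all time functions and every stopping function $N$,
\[
\calL^{\BM}_{1:N(x)}(x, x') = \frac{\|f(x) - f(x')\|^2}{2T} + \frac{\|f(x) - f(x')\|}{T} \, W_T,
\qquad \text{where } T := T_{N(x)}(x).
\]
In particular, if $f$ has $\ell_2$-sensitivity at most $\Delta_2$, then
\[
\calL^{\BM}_{1:N(x)}(x, x') \leq \frac{\Delta_2^2}{2T} + \frac{\Delta_2}{T} \max(W_T, 0).
\]
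\end{theorem}

To turn this formula into a privacy guarantee, one bounds $W$ at all times at once. That step was already short in \citet{whitehouse2022}. We include it, with their argument, so that the full guarantee is proved here.

\begin{definition}
\label{def:bound}
We call $\psi : (0, \infty) \to [0, \infty)$ a $\delta$-privacy boundary if all neighbors $x \sim x'$ satisfy
\[
\P\left(\calL^{\BM}_{1:n}(x, x') \geq \psi(T_n(x)) \text{ for some } n \geq 1\right) \leq \delta.
\]
\end{definition}

\begin{theorem}[\citealp{whitehouse2022}, Theorem~3.6]
\label{thm:bound}
Let $\delta \in (0, 1)$ and $\Delta_2 > 0$, and let $f$ have $\ell_2$-sensitivity at most $\Delta_2$. Then
\[
\psi(t) := \frac{\Delta_2^2}{2t} + \frac{\Delta_2}{t} \, g(t)
\]
is a $\delta$-privacy boundary for either of the following choices of $g$.
\begin{enumerate}
\item \textbf{(Mixture)} $g(t) = \sqrt{2(t + \rho) \log\left(\frac{1}{\delta}\sqrt{\frac{t + \rho}{\rho}}\right)}$, where $\rho > 0$.
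\item \textbf{(Linear)} $g(t) = at + b$, where $a, b > 0$ and $2ab = \log(1/\delta)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:expost}
If $\psi$ is a $\delta$-privacy boundary and $N$ is any stopping function, then $x \mapsto \BM_{1:N(x)}(x)$ is $(\psi \circ \tau, \delta)$-ex-post private.
\end{corollary}

\section{Arbitrary Query Orders and R\'enyi Guarantees}
\label{sec:ext}

Our proof never steps through the rounds of the interaction, so their order is immaterial. An analyst may ask for more noise as well as less, as in the multiple release setting of \citet{andersson2025}, and may base each request on the earlier answers.

\begin{prop}
\label{prop:order}
Drop condition~\eqref{eq:mono}. Let $\tau$ be the smallest time queried in a transcript, and $z$ the answer in the first round that queries it. Then Lemmas~\ref{lem:sym} and~\ref{lem:nr} still hold, and so does Theorem~\ref{thm:ploss} with $T := \min_{n \leq N(x)} T_n(x)$.
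\end{prop}

Lemma~\ref{lem:nr} also shows that the mechanism satisfies ex-post R\'enyi privacy, a notion due to \citet{ghazi2025} and \citet{raisa2026}. For decreasing times and boundedly many rounds, this is Corollary~5.3 of the latter paper.

\begin{corollary}
\label{cor:rdp}
In the setting of Section~\ref{sec:bm} or of Proposition~\ref{prop:order}, let $\alpha > 1$, let $\|\mu - \nu\| \leq \Delta_2$, and set $\epsilon := \alpha \Delta_2^2 / (2\tau)$. Then
\[
\int e^{(1 - \alpha)\epsilon} \left(\frac{dP_\mu}{dP_\nu}\right)^{\alpha} dP_\nu \leq 1.
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:ext}.

\section{Conclusion}
\label{sec:conc}

We derived the privacy loss of the Brownian mechanism from the symmetry of one bounded expectation. The only fact needed about the analyst's strategy is that it ignores the path before the smallest time it queries. Repeated times, unbounded interactions, and arbitrary query orders therefore require no separate treatment.

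The argument has limits. Its last step uses continuity of paths, so noise processes with jumps, such as the Laplace process of \citet{whitehouse2022}, would need an additional argument at the jump times. We have also not revisited their analysis of stopping rules that consult the private data directly.

\appendix

\section{Background on Boundary Crossing}
\label{app:cross}

This appendix serves only Theorem~\ref{thm:bound}; the main theorem does not depend on it. We quote one classical result.

\begin{lemma}[\citealp{ville1939}]
\label{lem:ville}
If $(M_t)_{t \geq 0}$ is a continuous nonnegative martingale with $M_0 = 1$, then $\P(M_t \geq 1/\delta \text{ for some } t) \leq \delta$ for every $\delta \in (0, 1)$.
\end{lemma}

The next lemma and its proof are also classical \citep{robbins1970, howard2021}.

\begin{lemma}
\label{lem:cross}
Let $W$ be a standard one-dimensional Brownian motion, and let $g$ be either function in Theorem~\ref{thm:bound}. Then $\P(W_t \geq g(t) \text{ for some } t) \leq \delta$.
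\end{lemma}

\begin{proof}
Since $W$ has independent Gaussian increments, $M^\lambda_t := \exp(\lambda W_t - \lambda^2 t / 2)$ is a martingale for each $\lambda \in \R$. In the linear case, take $M := M^{2a}$. In the mixture case, average over $\lambda \sim \calN(0, 1/\rho)$:
\[
M_t := \sqrt{\frac{\rho}{2\pi}} \int_\R M^\lambda_t e^{-\rho \lambda^2 / 2} \, d\lambda
= \sqrt{\frac{\rho}{t + \rho}} \exp\left(\frac{W_t^2}{2(t + \rho)}\right).
\]
This is a martingale by Tonelli's theorem. In both cases $M$ is continuous, $M_0 = 1$, and $W_t \geq g(t)$ implies $M_t \geq 1/\delta$. Apply Lemma~\ref{lem:ville}.
\end{proof}

\section{Proofs From Section~\ref{sec:bm}}
\label{app:bm}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sym}}]
We use two deterministic facts about continuous paths $w, w'$ and times $s > 0$:
\begin{gather}
z(\Gamma(w)) = w\big(\tau(\Gamma(w))\big), \label{eq:last} \\
\tau(\Gamma(w)) \geq s \ \text{ and } \ w' = w \text{ on } [s, \infty)
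\quad \Longrightarrow \quad \Gamma(w') = \Gamma(w). \label{eq:local}
\end{gather}
The first holds by definition. In the second, the run on $w$ queries only times in $[s, \infty)$ before it stops. The run on $w'$ therefore makes the same queries, receives the same answers, and stops in the same round.

\textbf{Step 1: a fixed time.}
Fix $s > 0$ and a Borel set $F \subset \calY$ on which $\tau \geq s$. The path $D_t := B_{\max(t, s)} - B_s$ is independent of $B_s$. The paths $\mu + B$ and $(\mu + B_s) + D$ agree on $[s, \infty)$, so by \eqref{eq:local}, if either has its transcript in $F$, then both do. Integrating over the value $y$ of $\mu + B_s$ gives
\begin{equation}
\label{eq:fixed}
\E\Big[\ind_F\big(\Gamma(\mu + B)\big) \, k_s(\mu + B_s - \nu)\Big]
= \int_{\R^d} \P\big(\Gamma(y + D) \in F\big) \, \frac{k_s(y - \mu) \, k_s(y - \nu)}{(2\pi s)^{d/2}} \, dy.
\end{equation}
The right side is symmetric in $(\mu, \nu)$.

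\textbf{Step 2: the adaptive time.}
For $m \in \N$ and $t > 0$, let $r_m(t)$ be $t$ rounded down to the grid $\{2^{j/m} : j \in \Z\}$. Apply \eqref{eq:fixed} at each grid point $s$ with $F = S \cap \{r_m(\tau) = s\}$, and sum over $s$. These sets partition $S$, so
\[
I_m(\mu, \nu) := \E\Big[\ind_S\big(\Gamma(\mu + B)\big) \, k_{\sigma_m}(\mu + B_{\sigma_m} - \nu)\Big],
\qquad \sigma_m := r_m\big(\tau(\Gamma(\mu + B))\big),
\]
satisfies $I_m(\mu, \nu) = I_m(\nu, \mu)$. As $m \to \infty$, we have $\sigma_m \to \tau(\Gamma(\mu + B)) > 0$. The map $t \mapsto k_t(\mu + B_t - \nu)$ is continuous on $(0, \infty)$ and takes values in $(0, 1]$. By bounded convergence and \eqref{eq:last},
\[
I_m(\mu, \nu) \longrightarrow \int_S k_\tau(z - \nu) \, dP_\mu.
\]
Hence this limit is symmetric in $(\mu, \nu)$ as well.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:nr}}]
Let $Q(S)$ be the common value in Lemma~\ref{lem:sym}; this defines a finite measure $Q$. Since $k > 0$, the laws $P_\mu$ and $P_\nu$ have the positive densities $1 / k_\tau(z - \nu)$ and $1 / k_\tau(z - \mu)$ with respect to $Q$. Divide the first by the second.
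\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ploss}}]
Write $v := f(x) - f(x') = \|v\| u$ with $u$ a unit vector, chosen arbitrarily if $v = 0$. Then $W_t := \langle u, B_t \rangle$ is a standard Brownian motion. At the transcript $\Gamma(f(x) + B)$ we have $\tau = T$ and $z = f(x) + B_T$. Lemma~\ref{lem:nr} with $\mu = f(x)$ and $\nu = f(x')$ therefore gives
\[
\calL^{\BM}_{1:N(x)}(x, x') = \frac{\|B_T + v\|^2 - \|B_T\|^2}{2T} = \frac{\|v\|^2}{2T} + \frac{\|v\|}{T} \, W_T.
\]
The inequality follows from $\|v\| \leq \Delta_2$.
\end{proof}

This completes the proof of the main theorem. It remains to derive the privacy guarantees.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bound}}]
Apply Theorem~\ref{thm:ploss} with $N \equiv n$ for each $n$; the process $W$ is the same every time. If $\calL^{\BM}_{1:n}(x, x') \geq \psi(T_n(x))$ for some $n$, then $\max(W_t, 0) \geq g(t)$ at $t = T_n(x)$. As $g > 0$, this forces $W_t \geq g(t)$. By Lemma~\ref{lem:cross}, the probability that such a $t$ exists is at most $\delta$.
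\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:expost}}]
By Theorem~\ref{thm:ploss}, $\calL^{\BM}_{1:N(x)}(x, x') = \calL^{\BM}_{1:n}(x, x')$ on $\{N(x) = n\}$. Up to a null set, the event $\{\calL^{\BM}_{1:N(x)}(x, x') \geq \psi(T_{N(x)}(x))\}$ is thus contained in the event of Definition~\ref{def:bound}.
\end{proof}

\section{Proofs From Section~\ref{sec:ext}}
\label{app:ext}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:order}}]
The new $\tau$ and $z$ are Borel functions of the transcript, and $\tau > 0$ because it is a minimum of finitely many positive times. The answer $z$ is the value of the path at time $\tau$, and no query is smaller than $\tau$, so \eqref{eq:last} and \eqref{eq:local} hold. The proofs of Lemmas~\ref{lem:sym} and~\ref{lem:nr} and of Theorem~\ref{thm:ploss} use nothing else about the analyst.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rdp}}]
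For every $v \in \R^d$, Lemma~\ref{lem:nr} gives
\[
\log \frac{dP_{\nu + v}}{dP_\nu} = \frac{\langle v, z - \nu \rangle}{\tau} - \frac{\|v\|^2}{2\tau}.
\]
Use this at $v = \mu - \nu$ and at $\alpha v$ to get
\[
\left(\frac{dP_\mu}{dP_\nu}\right)^{\alpha}
= \exp\left(\frac{\alpha(\alpha - 1)\|v\|^2}{2\tau}\right) \frac{dP_{\nu + \alpha v}}{dP_\nu}
\leq e^{(\alpha - 1)\epsilon} \, \frac{dP_{\nu + \alpha v}}{dP_\nu}.
\]
Multiply by $e^{(1 - \alpha)\epsilon}$ and integrate against $P_\nu$. The right side becomes $P_{\nu + \alpha v}(\calY) = 1$.
\end{proof}

\end{document}
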